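\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{Perfect simulation of attractive load balancing networks\\ in a quadratic number of steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markovian load balancing networks of $c$ identical infinite-buffer queues at load $\rho<1$. Graham simulates their invariant laws perfectly by dominated coupling from the past, but for a general asymmetric network his method needs a number of steps of order at least $(1-\rho)^{-c}$. We give an algorithm which needs $O(c^2/(1-\rho)^2)$ steps, in mean and with exponential tails on this scale, for every attractive policy. This means that the decisions preserve the product order and do not increase the distance between ordered states. No symmetry is assumed and the constants are absolute. The class contains the shortest queue, power of $d$ choices and idle queue first policies on arbitrary graphs. For $\rho\ge1/2$ and large $c$, the bound is optimal up to a constant factor, in the worst case over this class, among coupling from the past methods for the queue length chain. Attractiveness cannot simply be dropped: at any fixed load, a perfect simulation algorithm which learns the policy only from independent draws of its decision rules needs exponentially many draws in the worst case, even among exchangeable policies.
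\end{abstract}

\section{Introduction}

This paper studies the cost of drawing exactly from the invariant law of a load balancing network. There are $c\ge2$ queues, each with an infinite buffer and an exponential server of rate $1$. Tasks arrive in a Poisson stream of intensity $\rho c$, and a Markovian policy sends each one to a queue no longer than a uniformly chosen one. Throughout,
\[
0<\rho<1\,,\qquad \eta\triangleq1-\rho\,.
\]

Our starting point is the work of Graham~\cite{Graham2024}. It builds on Coupling From The Past (CFTP)~\cite{PW}, on its dominated version (DomCFTP)~\cite{KM}, and on the treatment of the $M/G/c$ queue in~\cite{CK}. Graham dominates every such network by the network with uniform routing (UR), in a preorder related to the increasing convex order, and obtains two DomCFTP algorithms. His main results~\cite[Thms~6,~7]{Graham2024} state that they are exact and that their durations have some exponential moments.

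The first algorithm goes back in time until the stationary UR network is empty. The empty state has probability $\eta^c$, so this happens within $n$ steps with probability at most $(n+1)\eta^c$, whatever the policy. For $c=100$ and $\rho=0.9$ the number of steps is of order at least $10^{100}$. The second algorithm uses sandwiching. It is restricted to exchangeable policies, and its duration is bounded only through that of the first. A quantitative evaluation of sandwiching and further results on asymmetric networks are asked for in~\cite[Sect.~7, Questions~1,~4]{Graham2024}.

We shall give a sandwiching algorithm for all \emph{attractive} policies, exchangeable or not. These are the policies whose decisions preserve the product order and do not increase the distance between ordered states. They include all the policies listed in~\cite[Sect.~2.1]{Graham2024}, their versions on arbitrary directed graphs, and shortest queue routing under arbitrary compatibility constraints in its whole stability region. The results are as follows.
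\begin{itemize}
\item For every attractive policy the algorithm is exact. It simulates on average at most $9000\,c^2/\eta^2$ steps, with exponential tails on this scale. This is the main result, Theorem~\ref{thm-main}.
\item For $\rho\ge1/2$ and large $c$, some attractive network forces every CFTP method for its queue length chain to look back $\Omega(c^2/\eta^2)$ steps (Theorem~\ref{thm-lower}).
\item For general policies and fixed $\rho$, every exact algorithm which accesses the policy only through independent draws of its decision rules needs $e^{\Omega(c)}$ draws in the worst case. This holds already for exchangeable policies (Theorem~\ref{thm-exp}).
\end{itemize}

Monotone CFTP has long been applied to networks with finite buffers, notably with index routing~\cite{VV}. Bounds on the sampling time are known for Jackson networks under a hyper-stability condition~\cite{AG,BDGP}. For the power of $d$ choices, Luczak and McDiarmid~\cite{LM} prove rapid mixing on the complete graph at fixed load. On compatibility graphs, Rutten and Mukherjee~\cite[Thm~3.10]{RM} use the product order to show that the mean discrepancy per queue decays like a power of time, with an exponent depending on $d$ and on a load bound. We know of no earlier bound, polynomial in $c$ and $1/\eta$, for the perfect simulation or the mixing of these networks on arbitrary graphs.

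Two difficulties must be overcome. First, domination by UR requires coupling the queues of equal \emph{rank}, whereas monotonicity of an asymmetric network requires coupling the queues of equal \emph{index}. We reconcile the two by means of a pilot trajectory, which is coupled to UR by ranks and to the other trajectories by indices. Second, an attractive policy need not give any strict contraction. We desynchronize the services where two trajectories differ, so that their distance is driven to zero by its own fluctuations. Bounding coalescence through fluctuations is a known device~\cite{LRS}, as is the use of independent clocks at different heights~\cite{Lacoin}. Our organization in blocks, which may certify coalescence, is borrowed from Wilson~\cite{Wilson}.

Section~\ref{sec-def} gives examples and defines the networks. Section~\ref{sec-coupl} constructs the couplings and bounds the coalescence time. Section~\ref{sec-sim} deals with implementation, and Section~\ref{sec-alg} gives the algorithm and the main theorem. Section~\ref{sec-assess} proves the two lower bounds.

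\section{Attractive load balancing networks}\label{sec-def}

A state is a vector $x=(x^i)_{1\le i\le c}$ in $\N_0^c$. We write $x\le y$ for the product order, $(e_i)$ for the canonical basis, and
\[
\one\triangleq(1,\dots,1)\,,\qquad |x|\triangleq\sum_i x^i\,,\qquad \|x\|\triangleq\max_i x^i\,.
\]
A map $F:\N_0^c\to\N_0^c$ is \emph{attractive} if
\begin{equation}\label{eq-attr}
x\le y\implies F(x)\le F(y)\ \text{ and }\ |F(y)|-|F(x)|\le|y|-|x|\,.
\end{equation}
The second condition is automatic when $F$ changes the number of tasks by a constant.

\subsection{Examples of routing and transfer maps}\label{sec-ex}

In these examples, ties are broken by a priority order which does not depend on the state.

\emph{Index routing.} Take a non-empty set $A$ of queues and non-decreasing functions $f_i:\N_0\to\R$ for $i\in A$. The map adds a task to the queue $i\in A$ which minimizes $f_i(x^i)$.

Let $j\in A$ be the uniformly chosen queue, and take $f_i(n)=n$ for $i\ne j$ and $f_j(n)=\min(n,t)$. Then $t=\infty$ gives Join the Shortest Queue (JSQ) within $A$, $t=1/2$ gives Idle Queue First (IQF), and $t=3/2$ gives Idle One First. In each case the selected queue is no longer than queue $j$. The set $A$ may be the neighborhood of $j$ in a directed graph. A random $A$ gives the power of $d$ choices, and a random priority order gives uniform tie-breaking.

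\emph{Threshold transfers.} Take non-empty sets $A$ and $B$ of queues and a non-decreasing function $g:\N_0\to\N_0\cup\{\infty\}$ with $g(n)\ge n+1$. Let $i$ be the shortest queue of $A$ and $k$ the longest queue of $B$. The map moves a task from $k$ to $i$ if $x^k>g(x^i)$, and otherwise does nothing.

Taking $A=B$ and $g(n)-n$ constant gives threshold jockeying. Taking $A=\{j\}$, $g(0)=1$ and $g(n)=\infty$ for $n\ge1$ lets server $j$, when idle, steal a waiting task from $B$.

\begin{theorem}\label{thm-ex}
Index routing maps and threshold transfer maps are attractive.
\end{theorem}

\begin{proof}
Only monotonicity needs proof. Let $x\le y$. Routing can break the order only at the queue $i$ selected in $x$, and only if $x^i=y^i$. In that case $i$ is also selected in $y$, since the competing indices are at least as large in $y$ as in $x$.

For a transfer, fix a queue $l$. The order cannot break at $l$ if $y^l\ge x^l+2$. Suppose that $y^l=x^l$. If $l$ receives a task in $x$, then it is also the selected shortest queue of $A$ in $y$. As $\max_By\ge\max_Bx>g(y^l)$, it receives a task in $y$. If $l$ loses a task in $y$, then it is also the selected longest queue of $B$ in $x$. As $x^l>g(\min_Ay)\ge g(\min_Ax)$, it loses a task in $x$. Suppose finally that $y^l=x^l+1$ and that $l$ receives a task in $x$. Then $\max_By\ge\max_Bx\ge x^l+2>y^l$, so $l$ loses nothing in $y$.
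\end{proof}

\subsection{General definitions}

\begin{definition}[Attractive network]\label{def-net}
A \emph{rule} is a family $u=(a_j,r_j)_{1\le j\le c}$ of maps of $\N_0^c$ into itself such that
\[
a_j(x)\in\{x\}\cup\{x+e_i:x^i\le x^j\}\,,\qquad
r_j(x)\in\{x\}\cup\{x-e_k+e_i:x^i<x^k\}\,.
\]
A \emph{policy} is a probability law $\mu$ on rules. It is \emph{attractive} if $\mu$-a.s.\ all the maps $a_j$ and $r_j$ satisfy~\eqref{eq-attr}. For $\eps\in\{-1,0,1\}$ set
\[
\psi(x,\eps,j)\triangleq(x+\eps e_j)^+\,,\qquad
\phi(x,\eps,j,u)\triangleq
\begin{cases}
r_j(a_j(x))&\text{if }\eps=1\,,\\
r_j(\psi(x,\eps,j))&\text{otherwise.}
\end{cases}
\]
The \emph{marks} $(\eps_n,J_n,U_n)_{n\in\Z}$ are i.i.d.\ with independent components: $J_n$ is uniform in $\{1,\dots,c\}$, $U_n$ has law $\mu$, and
\[
\P(\eps_n=1)=\frac\rho3\,,\qquad\P(\eps_n=-1)=\frac13\,,\qquad\P(\eps_n=0)=\frac{2-\rho}3\,.
\]
The \emph{queue length chain} is given by $X_n=\phi(X_{n-1},\eps_n,J_n,U_n)$. Its transition matrix is denoted by $P$.
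\end{definition}

The network in continuous time performs these steps at the points of a Poisson process of intensity $3c$. Its arrival rate is $\rho c$, its service rates are $1$, and it has the same invariant laws as $P$. The steps with $\eps_n=0$ leave room for the coupling of Section~\ref{sec-pilot}.

The UR network has update function $\psi$. Its invariant law is $\gamma^{\otimes c}$, where $\gamma(n)\triangleq\eta\rho^n$.

Policies with no rejection ($a_j(x)\ne x$) and no transfer ($r_j(x)=x$) give the parallel server networks of~\cite{Graham2024}. Our transfers are attempted after every step. This covers instantaneous threshold jockeying and repeated polling by idle servers. It does not cover all the work stealing policies of~\cite{Graham2024}, for instance those in which a server makes a single random attempt when it becomes idle.

\begin{remark}[Compatibility constraints]\label{rem-compat}
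Suppose that for each non-empty set $A$ of queues, a Poisson stream of intensity $\lambda_A$ joins the shortest queue of $A$. Let
\[
\rho=\max_{B\ne\emptyset}\frac1{\#B}\sum_{A\subset B}\lambda_A\,,
\]
so that $\rho<1$ is the usual stability condition~\cite{FC}. By the max-flow min-cut theorem, $\lambda_A=\sum_{j\in A}\lambda_{A,j}$ for some $\lambda_{A,j}\ge0$ with $\sum_{A\ni j}\lambda_{A,j}\le\rho$ for all $j$. Let $a_j$ be JSQ within $A$ with probability $\lambda_{A,j}/\rho$, and the identity with the remaining probability. This attractive policy realizes the network.
\end{remark}

\section{Orders and couplings}\label{sec-coupl}

\subsection{Coupling by ranks with the UR network}

Following~\cite[Sect.~3]{Graham2024}, let
\[
\beta_n(x)\triangleq\sum_i(x^i-n)^+\,,\qquad
x\preccurlyeq y\iff\beta_n(x)\le\beta_n(y)\ \text{ for all }n\in\N_0\,.
\]
We also set
\[
\zeta\triangleq\frac2{1+\rho}\in[e^{\eta/2},2]\,,\qquad
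V(x)\triangleq\sum_i\zeta^{x^i}\,,\qquad
q\triangleq1-\frac{\eta^2}{12c}\,.
\]
Since $l\mapsto\zeta^l$ is increasing and convex, $V-c$ is a non-negative combination of the $\beta_n$. Hence
\begin{equation}\label{eq-orders}
x\le y\implies x\preccurlyeq y\implies |x|\le|y|\,,\quad\|x\|\le\|y\|\,,\quad V(x)\le V(y)\,.
\end{equation}

Rank the queues of a state by length, with ties broken by index. Let $\iota(x,y,j)$ be the queue whose rank in $x$ equals the rank of $j$ in $y$. Thus $\iota(x,y,\cdot)$ is a permutation. The next result is essentially~\cite[Thms~2,~3]{Graham2024}, and the coupling goes back to Turner~\cite{Turner}. We include a proof because our rules allow rejections and transfers.

\begin{theorem}\label{thm-rank}
If $x\preccurlyeq y$, then $\phi(x,\eps,\iota(x,y,j),u)\preccurlyeq\psi(y,\eps,j)$ for all $\eps$, $j$ and $u$. Consequently, for any policy, the chain $X$ can be coupled with a UR chain $Y$ started at the same state so that $X_n\preccurlyeq Y_n$ for all $n$. The matrix $P$ has a unique invariant law $\pi$, and $P^n(x,\cdot)\to\pi$ in total variation for every $x$.
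\end{theorem}

\begin{proof}
Let $i=\iota(x,y,j)$. Definition~\ref{def-net} gives $a_i(x)\preccurlyeq x+e_i$, and $r_i(z)\preccurlyeq z$ for all $z$. It is therefore enough to prove that $\psi(x,\eps,i)\preccurlyeq\psi(y,\eps,j)$ for $\eps=\pm1$.

For $\eps=1$, the inequality at level $n$ can fail only if $\beta_n(x)=\beta_n(y)$ and $x^i\ge n>y^j$. As the ranks are equal, $x$ then has more coordinates $\ge n$ than $y$. This gives $\beta_{n-1}(x)>\beta_{n-1}(y)$, a contradiction. For $\eps=-1$, it can fail only if $\beta_n(x)=\beta_n(y)$ and $x^i\le n<y^j$. Then $x$ has fewer coordinates $>n$ than $y$, which gives the contradiction $\beta_{n+1}(x)>\beta_{n+1}(y)$.

A permutation determined by the past leaves $J_n$ uniform, and this yields the coupling. In it, $X$ is empty whenever $Y$ is. Thus $0$ is reached from every state in finite mean time and is positive recurrent. Since $P(0,0)>0$, the last assertions follow.
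\end{proof}

Let $Y_n(y)$, $n\ge0$, denote the UR chain started at $y$ and driven by the marks $(\eps_n,J_n)_{n\ge1}$.

\begin{theorem}\label{thm-UR}
The mean of $V$ under $\gamma^{\otimes c}$ is at most $2c$, and
\[
\E\,V(Y_n(y))\le q^nV(y)+2c\,,\qquad\P(Y_n(y)\ne Y_n(0))\le q^nV(y)\,.
\]
\end{theorem}

\begin{proof}
We have $\sum_l\gamma(l)\zeta^l=1+\rho\le2$. Let $S^i_n=\sum_{t=1}^n\eps_t\ind_{\{J_t=i\}}$. Lindley's recursion gives $Y^i_n(y)=\max(y^i+S^i_n,Y^i_n(0))$, and $Y^i_n(0)$ is stochastically smaller than $\gamma$. Moreover
\[
\E\,\zeta^{S^i_1}=1-\frac{(1-\zeta^{-1})(1-\rho\zeta)}{3c}=1-\frac{\eta^2}{6c(1+\rho)}\le q\,.
\]
The first inequality follows on bounding a maximum of exponentials by their sum. The second is Markov's inequality, since $Y^i_n(y)\ne Y^i_n(0)$ implies $y^i+S^i_n>0$.
\end{proof}

\begin{remark}
The sandwiching argument of~\cite[Sect.~6.3]{Graham2024} uses that the update function preserves $\preccurlyeq$. Exchangeability alone does not ensure this. Under IQF, an arrival marked with the highest rank sends the pair $(1,1,3)\preccurlyeq(0,2,3)$ to $(1,1,4)\not\preccurlyeq(1,2,3)$. We use $\preccurlyeq$ only for domination, and sandwich in the product order.
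\end{remark}

\subsection{Coupling by indices under a pilot}\label{sec-pilot}

From here to the end of Section~\ref{sec-alg}, the policy is attractive.

We extend each mark, independently over $n$, by a sequence $(\eps_{n,d})_{d\ge0}$ with $\eps_{n,0}=\eps_n$. If $\eps_n=1$, all its terms equal $1$. Otherwise the terms with $d\ge1$ are drawn independently, equal to $-1$ with probability
\[
s\triangleq\frac1{3-\rho}=\P(\eps_n=-1\mid\eps_n\ne1)\le\frac12
\]
and to $0$ with probability $1-s$. Each $\eps_{n,d}$ has the law of $\eps_n$. Let $\Fc_n$ be generated by the extended marks up to time $n$. For states $x\le z$, where $z$ is called the \emph{pilot}, define
\[
\Phi_n(x,z,i)\triangleq\phi(x,\eps_{n,z^i-x^i},i,U_n)\,.
\]
The pilot itself uses $\eps_n$. Two states use independent service decisions at queue $i$ when they differ there.

\begin{theorem}\label{thm-mono}
If $x\le x'\le z$, then $\Phi_n(x,z,i)\le\Phi_n(x',z,i)$. If $I_n$ is the image of $J_n$ by an $\Fc_{n-1}$-measurable permutation, then replacing $J_n$ by $I_n$ does not change the conditional law of the extended mark given $\Fc_{n-1}$. In particular, $\Phi_n(x,z,I_n)$ has conditional law $P(x,\cdot)$.
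\end{theorem}

\begin{proof}
At an arrival, both states are transformed by the monotone map $r_i\circ a_i$. At another step, they use the same service decision if $x^i=x'^i$, and a service cannot reverse the inequality if $x^i<x'^i$. The monotone map $r_i$ is then applied to both. The other assertions hold because $J_n$ is uniform and independent of $\Fc_{n-1}$ and the rest of the mark.
\end{proof}

\subsection{Coalescence time}

Set
\begin{equation}\label{eq-param}
m\triangleq\Bigl\lceil\frac{\log(16c)}{\log\zeta}\Bigr\rceil\,,\qquad
L_0\triangleq\Bigl\lceil\frac{12c\log(64c)}{\eta^2}\Bigr\rceil\,,\qquad
L_*\triangleq\Bigl\lceil\frac{2000\,c^2}{\eta^2}\Bigr\rceil\,.
\end{equation}
Since $c\ge2$,
\begin{equation}\label{eq-num}
16c\le\zeta^m\le32c\,,\qquad q^{L_0}\le\frac1{64c}\,,\qquad cm\le L_0\le\frac{30c^2}{\eta^2}\,.
\end{equation}
Consider the pair started at $\hat X_0=m\one$ and $\check X_0=0$ and given by
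\[
\hat X_n=\Phi_n(\hat X_{n-1},\hat X_{n-1},J_n)\,,\qquad
\check X_n=\Phi_n(\check X_{n-1},\hat X_{n-1},J_n)\,.
\]
It stays ordered, and its members stay equal once they have met. Let $p(n)\triangleq\P(\hat X_n=\check X_n)$.

\begin{theorem}\label{thm-coal}
For every attractive policy, $p(L_0)>0$ and $p(L_*)\ge3/4$.
\end{theorem}

\begin{proof}
With positive probability, each of the first $cm$ steps serves a task of $\hat X$, after which both chains are empty. Hence $p(L_0)>0$. Now let
\[
D_n=|\hat X_n|-|\check X_n|\,,\qquad
k_n=\#\{i:\hat X^i_n>\check X^i_n\}\,,\qquad
Q_n=\sum_i(\hat X^i_n)^3\,.
\]

Put $i=J_{n+1}$, $d=\hat X^i_n-\check X^i_n$ and $\chi=\eps_{n+1,0}-\eps_{n+1,d}$. We claim that $D_{n+1}\le D_n+\chi$. At an arrival, $\chi=0$ and this follows from~\eqref{eq-attr}. At another step, the transfer does not increase the distance, so we need only consider the service. If $d=0$, both coordinates change equally and $\chi=0$. If $d\ge1$, the upper coordinate is positive and changes by exactly $\eps_{n+1,0}$, while the increment of the lower one is at least $\eps_{n+1,d}$. This proves the claim.

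The variable $\chi$ takes values in $\{-1,0,1\}$, and
\[
\P(\chi=1\mid\Fc_n)=\P(\chi=-1\mid\Fc_n)=\frac{k_n}c\,\frac{3-\rho}3\,s(1-s)\ge\frac{k_n}{6c}\,.
\]
The binomial series gives $\sqrt{D+1}+\sqrt{D-1}-2\sqrt D\le-\frac14D^{-3/2}$ for $D\ge1$. H\"older's inequality on the set of differing queues gives $D_n\le k_n^{2/3}Q_n^{1/3}$. Thus, on $\{D_n>0\}$,
\[
\E\bigl(\sqrt{D_{n+1}}\mid\Fc_n\bigr)-\sqrt{D_n}\le-\frac{k_n}{24c\,D_n^{3/2}}\le-\frac1{24c\sqrt{Q_n}}\,.
\]
Summing over $n$ yields
\begin{equation}\label{eq-sum}
\sum_{n\ge L_0}\E\bigl(Q_n^{-1/2};D_n>0\bigr)\le24c\sqrt{\E D_{L_0}}\,.
\end{equation}

The chain $\hat X$ has transition matrix $P$. For $n\ge L_0$, Theorems~\ref{thm-rank} and~\ref{thm-UR} and~\eqref{eq-num} give $\E V(\hat X_n)\le q^nc\zeta^m+2c\le3c$. Using $l^b\le(2b/(e\eta))^b\zeta^l$ for $b=1$ and $b=3$, we obtain
\[
\E D_n\le3c/\eta\,,\qquad\E Q_n\le33c/\eta^3\,.
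\]
By H\"older's inequality again, $\P(D_n>0)^{3/2}\le\E(Q_n^{-1/2};D_n>0)\,(\E Q_n)^{1/2}$. Since $p$ is non-decreasing, \eqref{eq-sum} implies
\[
(L_*-L_0)(1-p(L_*))^{3/2}\le24\sqrt{99}\,c^2/\eta^2\le240\,c^2/\eta^2\,.
\]
As $L_*-L_0\ge1920\,c^2/\eta^2$, we conclude that $1-p(L_*)\le8^{-2/3}=1/4$.
\end{proof}

\section{Considerations for implementation}\label{sec-sim}

\subsection{Backward simulation of the UR network}

The stationary UR chain is given by Loynes' formula~\cite{Loynes},
\[
Y^i_n\triangleq\sup_{l\le n}\sum_{l<t\le n}\eps_t\ind_{\{J_t=i\}}\,,\qquad n\in\Z\,.
\]
It is adapted, has marginal law $\gamma^{\otimes c}$, and satisfies $Y_n=\psi(Y_{n-1},\eps_n,J_n)$. It can be run backward together with its marks, as in~\cite[Thm~5]{Graham2024}. Define
\[
T(y,\eps,j)\triangleq
\begin{cases}
(\psi(y,\eps,j),-\eps,j)&\text{if }\psi(y,\eps,j)\ne y\,,\\
(y,\eps,j)&\text{otherwise.}
\end{cases}
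\]

\begin{theorem}\label{thm-back}
Given $Y_n$ and the marks after time $n$, the triple $(Y_{n-1},\eps_n,J_n)$ has the law of $T(Y_n,\eps',J')$, where $(\eps',J')$ is an independent copy of $(\eps_1,J_1)$.
\end{theorem}

\begin{proof}
The map $T$ is an involution. It preserves the law of $(Y_{n-1},\eps_n,J_n)$ because $\rho\gamma(l)=\gamma(l+1)$. Hence $T(Y_{n-1},\eps_n,J_n)$ consists of $Y_n$ and of an independent pair with the law of $(\eps_1,J_1)$. It is also independent of the later marks. Applying $T$ again gives the result.
\end{proof}

\subsection{Cost of a step}

The rule $U_n$ and the variables $\eps_{n,d}$ for $d\ge1$ are drawn when first needed and then stored. At most two of these $\eps_{n,d}$ will be needed for each $n$. In practice a rule is stored as a seed, such as a list of sampled queues.

A step changes at most three coordinates of a state. If the queues are kept in balanced search trees with subtree counts, then updating the ranks and evaluating $\iota$ take $O(\log c)$ operations. Arithmetic operations and draws from elementary laws are counted at unit cost.

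\section{Dominated coupling from the past with a pilot}\label{sec-alg}

\subsection{Open and closed blocks}

Fix an integer $L\ge L_0$ and let $t_k\triangleq-kL$. For $k\ge1$, \emph{block} $k$ consists of the steps $t_k<n\le t_{k-1}$. On it we run a raised copy of the UR chain,
\[
W^{(k)}_{t_k}\triangleq Y_{t_k}+m\one\,,\qquad W^{(k)}_n\triangleq\psi(W^{(k)}_{n-1},\eps_n,J_n)\,.
\]
The map $\psi$ is monotone and $\psi(y+m\one,\eps,j)\le\psi(y,\eps,j)+m\one$. Therefore $W^{(k)}_n\le Y_n+m\one$ throughout the block, and passing from one block to the next can only raise the chain:
\begin{equation}\label{eq-reset}
W^{(k+1)}_{t_k}\le W^{(k)}_{t_k}\,.
\end{equation}

Block $k$ is \emph{open} if $\|W^{(k+1)}_{t_k}\|\le m$, and \emph{closed} otherwise. This event belongs to $\Fc_{t_k}$ and can be decided from $Y$ and the marks on block $k+1$.

On an open block we start a pilot at $\hat X^{(k)}_{t_k}=m\one$ and a lower chain at $\check X^{(k)}_{t_k}=0$. The pilot converts ranks into indices, and every trajectory below it is updated by
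\begin{equation}\label{eq-open}
I_n=\iota(\hat X^{(k)}_{n-1},W^{(k)}_{n-1},J_n)\,,\qquad
X_n=\Phi_n(X_{n-1},\hat X^{(k)}_{n-1},I_n)\,.
\end{equation}
This includes $\hat X^{(k)}$ and $\check X^{(k)}$ themselves. On a closed block, each trajectory uses its own ranks:
\begin{equation}\label{eq-closed}
X_n=\phi\bigl(X_{n-1},\eps_n,\iota(X_{n-1},W^{(k)}_{n-1},J_n),U_n\bigr)\,.
\end{equation}
Block $k$ \emph{succeeds} if it is open and $\hat X^{(k)}_{t_{k-1}}=\check X^{(k)}_{t_{k-1}}$.

\subsection{The algorithm}

We search backward for the most recent successful block, and then run forward from its final state.

\begin{algorithm}[H]
\caption{DomCFTP with a pilot}\label{alg}
\begin{algorithmic}[1]
\State draw $Y_0$ from $\gamma^{\otimes c}$
\State simulate $Y$ and its marks backward through block $1$, and compute $W^{(1)}$
\Comment Theorem~\ref{thm-back}
\For{$k=1$ to $K\triangleq\inf\{k\ge1:\text{block }k\text{ succeeds}\}$}
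\State simulate $Y$ and its marks backward through block $k+1$, and compute $W^{(k+1)}$
\State if block $k$ is open, compute $\hat X^{(k)}$ and $\check X^{(k)}$ by~\eqref{eq-open}
\EndFor
\State set $X_{t_{K-1}}=\hat X^{(K)}_{t_{K-1}}$
\For{$k=K-1$ down to $1$}
\State run $X$ through block $k$, by~\eqref{eq-open} if it is open and by~\eqref{eq-closed} if it is closed
\EndFor
\State\Return $X_0$
\end{algorithmic}
\end{algorithm}

The algorithm simulates $N\triangleq(K+1)L$ steps. Each costs at most one draw from $\mu$, three evaluations of $\phi$, and $O(\log c)$ further operations, including its share of the sorting at the start of its block.

\begin{theorem}\label{thm-main}
Let $c\ge2$ and $0<\rho<1$, and let $\pi$ be the invariant law of a network with an attractive policy.
\begin{enumerate}
\item For every $L\ge L_0$, Algorithm~\ref{alg} terminates a.s.\ and its output has law $\pi$.
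\item If moreover $p(L)\ge3/4$, then
\[
\P(K\ge2l)\le\tfrac98\,2^{-l}\quad\text{for all }l\ge1\,,\qquad\E N\le\tfrac{17}4L\,.
\]
\item The choice $L=L_*$ satisfies these conditions for every attractive policy. With it,
\[
\E N\le\frac{9000\,c^2}{(1-\rho)^2}\,,
\]
and $\E\exp(N/(4L_*))$ is bounded by an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Termination.} By Markov's inequality, Theorem~\ref{thm-UR} and~\eqref{eq-num},
\begin{equation}\label{eq-pclosed}
\P(\text{block }k\text{ is closed}\mid\Fc_{t_{k+1}})
\le\zeta^{-m}\bigl(q^L\zeta^mV(Y_{t_{k+1}})+2c\bigr)
\le\frac{V(Y_{t_{k+1}})}{64c}+\frac18\,.
\end{equation}
By Theorem~\ref{thm-mono}, an open block $k$ succeeds with conditional probability $p(L)$ given $\Fc_{t_k}$. A block thus succeeds with probability at least $(1-\frac1{32}-\frac18)p(L)$, which is positive by Theorem~\ref{thm-coal}. The success indicators are successive shifts of one function of the i.i.d.\ marks. They form an ergodic sequence, so $K<\infty$ a.s.

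\emph{Exactness.} For $l\ge1$, start a trajectory $X[l]$ from $0$ at time $t_l$, and run it through blocks $l,\dots,1$ by~\eqref{eq-open} and~\eqref{eq-closed}. We show by downward induction on $k$ that it is well defined and that
\begin{equation}\label{eq-inv}
X_{t_k}[l]\preccurlyeq W^{(k+1)}_{t_k}\,,\qquad 0\le k\le l\,.
\end{equation}
This is trivial for $k=l$. Assume it for some $k\ge1$.

If block $k$ is closed, then $X_{t_k}[l]\preccurlyeq W^{(k)}_{t_k}$ by~\eqref{eq-reset}, and Theorem~\ref{thm-rank} propagates this relation through the block. If block $k$ is open, then~\eqref{eq-orders} and~\eqref{eq-inv} give
\[
0\le X_{t_k}[l]\le m\one\le W^{(k)}_{t_k}\,.
\]
Theorem~\ref{thm-mono} propagates the first two inequalities. The pilot is coupled to $W^{(k)}$ by ranks, so Theorem~\ref{thm-rank} applies to it. Throughout the block we therefore have
\begin{equation}\label{eq-sandwich}
\check X^{(k)}_n\le X_n[l]\le\hat X^{(k)}_n\preccurlyeq W^{(k)}_n\,.
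\end{equation}
In both cases~\eqref{eq-inv} holds for $k-1$.

At step $n$, the status of the block, the pilot if there is one, and the permutation applied to $J_n$ are all $\Fc_{n-1}$-measurable. By Theorem~\ref{thm-mono}, $X[l]$ is a Markov chain with matrix $P$, and so $X_0[l]$ has law $P^{lL}(0,\cdot)$. On $\{K\le l\}$, \eqref{eq-sandwich} shows that $X[l]$ agrees with the trajectory of the algorithm at time $t_{K-1}$, and hence at time $0$. The law of the output is thus within $\P(K>l)$ of $P^{lL}(0,\cdot)$ in total variation. Letting $l\to\infty$ shows that it is $\pi$.

\emph{Duration.} Assume that $p(L)\ge3/4$. Let $F_l\in\Fc_{t_{2l-2}}$ be the event that block $2l-1$ does not succeed, and set
\[
G_l=1+\frac{V(Y_{t_{2l}})}{16c}\,,\qquad v=V(Y_{t_{2l}})\,.
\]
By~\eqref{eq-pclosed}, $\P(F_l\mid\Fc_{t_{2l}})\le v/(64c)+3/8$. Theorem~\ref{thm-UR} then gives
\[
\E\bigl(\ind_{F_l}G_{l-1}\mid\Fc_{t_{2l}}\bigr)
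\le\frac v{64c}+\frac38+\frac{q^{2L}v+2c}{16c}
\le\frac12+\frac v{32c}=\frac12G_l\,.
\]
Conditioning successively at times $t_2,t_4,\dots,t_{2l}$, we obtain
\[
\P(K\ge2l)\le\E\bigl(\ind_{F_l}\cdots\ind_{F_1}G_0\bigr)\le2^{-l}\,\E G_l\le\tfrac98\,2^{-l}\,.
\]
Hence $\E K\le1+2\cdot\frac98=\frac{13}4$, which proves the second assertion. The third follows from Theorem~\ref{thm-coal}, \eqref{eq-param}, and $e^{1/2}<2$.
\end{proof}

\begin{remark}\label{rem-mix}
Let $d(n)\triangleq\|P^n(0,\cdot)-\pi\|_{\mathrm{TV}}$. The proof shows that $d(2lL_*)\le\frac98\,2^{-l}$. In continuous time, every attractive network started empty therefore mixes in time $O(c/\eta^2)$. This applies in particular to all the stable networks of Remark~\ref{rem-compat}.
\end{remark}

\begin{remark}
The value $L_*$ is a worst-case guarantee, and its constant has not been optimized. For a given network, one may choose $L\ge L_0$ from independent preliminary runs of the pair $(\check X,\hat X)$. A poor choice affects the duration but not the law of the output.
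\end{remark}

\section{Assessment of the algorithm}\label{sec-assess}

\subsection{Optimality among CFTP methods}

A CFTP method for $P$ may use any coupling and any dominating process. When it has looked back at most $n$ steps, its output is the state at time $0$ of a copy of the chain started empty at time $-n$. It therefore looks back more than $n$ steps with probability at least $d(n)$. The next result thus shows that the order $c^2/\eta^2$ in Theorem~\ref{thm-main} cannot be improved by such a method, and that Remark~\ref{rem-mix} is sharp.

The example contains a pool of servers which overflow traffic brings almost exactly to saturation. Its content then behaves like a random walk on a range of order $c/\eta$.

\begin{theorem}\label{thm-lower}
There are absolute constants $\kappa>0$ and $c_0$ such that, for all $c\ge c_0$ and $1/2\le\rho<1$, some attractive policy without rejection satisfies
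\[
d(n)\ge\frac12\qquad\text{for all }n\le\frac{\kappa c^2}{(1-\rho)^2}\,.
\]
\end{theorem}

\begin{proof}
\emph{The network.} Let $h=\lceil2/\eta\rceil\ge4$ and $\omega=\rho^{h+1}/(1-\rho^{h+1})$. Since $4^{-\eta}\le\rho\le e^{-\eta}$ and $2/\eta\le h+1\le3/\eta$, we have $1/64\le\omega\le1$. Let $C=10^6$, and let $b$ be the largest integer such that $\omega(c-b)-b\ge C$. For $c_0$ large enough, $c/100\le b\le c/2$. Set
\[
\Delta=\frac{\eta\,(\omega(c-b)-b)}{3c}\,,\qquad H=\frac{bh}4\,.
\]
Then
\begin{equation}\label{eq-HD}
\frac{C\eta}{3c}\le\Delta\le\frac{C\eta}c\,,\qquad H\ge b\,,\qquad H\ge\frac c{200\eta}\,,\qquad H\Delta\ge1620\,.
\end{equation}

Queues $1,\dots,b$ form the \emph{pool}, and the others are \emph{feeders}. An arrival with mark $j\le b$ joins the shortest queue of the pool. An arrival with mark $j>b$ does the same if $x^j\ge h>\min_{i\le b}x^i$, and otherwise joins queue $j$. The latter is index routing, with $f_i(n)=n$ in the pool, $f_j(n)=-1$ for $n<h$, and $f_j(n)=h-\frac12$ for $n\ge h$. Every $r_j$ is the threshold transfer within the pool with $g(n)=n+1$. This rule satisfies Definition~\ref{def-net} and is attractive by Theorem~\ref{thm-ex}.

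Let $Z_n$ be the number of tasks in the pool. If the network starts from $0$ or from $h\one$, the queue lengths in the pool always differ by at most one. In particular, all its servers are busy when $Z_n\ge b$.

\emph{A comparison walk.} Let $\xi_n=(\xi^j_n)_{j>b}$, $n\ge0$, be a stationary chain given by
\[
\xi^j_n=\min\bigl(h,(\xi^j_{n-1}+\eps_n\ind_{\{J_n=j\}})^+\bigr)\,,
\]
with $\xi_0$ independent of the marks. It is reversible, with a product of truncated geometric laws as invariant law. Let $S_0=0$ and
\[
S_n-S_{n-1}=\eps_n\ind_{\{J_n\le b\}}+\ind_{\{\eps_n=1,\ J_n>b,\ \xi^{J_n}_{n-1}=h\}}\,.
\]
We claim that
\begin{equation}\label{eq-osc}
R_n\triangleq\max_{0\le k\le l\le n}|S_l-S_k-(l-k)\Delta|\qquad\text{satisfies}\qquad\E R_n^2\le81n\,.
\end{equation}

Put $w_l=\omega(\rho^{-l-1}-1)$ for $-1\le l\le h$. These numbers increase from $w_{-1}=0$ to $w_h=1$, and $\rho w_l-w_{l-1}=\omega\eta$. Let $f(\xi)=\sum_{j>b}\sum_{0\le l<\xi^j}w_l$. At a feeder of length $l$ in $\xi$, an arrival changes $S+f(\xi)$ by $w_l$ and a potential service changes it by $-w_{l-1}$. Hence $S_n+f(\xi_n)-n\Delta$ is a martingale whose increments have variance at most $1$. By Doob's inequality, the oscillation of such a martingale over $n$ steps has $L^2$ norm at most $4\sqrt n$.

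To control $f(\xi_n)$ we use the forward and backward martingale decomposition of Lyons and Zheng~\cite{LZ}, in the discrete form of~\cite{NPSS}. Let $\bar f(\xi)=\E(f(\xi_1)\mid\xi_0=\xi)$. Then
\[
f(\xi_{t+1})-f(\xi_{t-1})=\bigl[f(\xi_{t+1})-\bar f(\xi_t)\bigr]-\bigl[f(\xi_{t-1})-\bar f(\xi_t)\bigr]\,.
\]
The first brackets are martingale differences. By reversibility, so are the second ones in reversed time. All have variance at most $1$. The sum of the left side over $k<t\le l$ is within $2$ of $2(f(\xi_l)-f(\xi_k))$. The oscillation of $f(\xi)$ over $n\ge1$ steps therefore has $L^2$ norm at most $4\sqrt n+1\le5\sqrt n$. This proves~\eqref{eq-osc}. By stationarity, the same bound holds on every time interval of length at most $n$.

\emph{The pool in equilibrium.} Start from $h\one$, so that $Z_0=4H$. By induction, $X^j_n\ge\xi^j_n$ for all feeders. If $Z_{n-1}<4H$, some queue of the pool is shorter than $h$. Every arrival counted by $S$ then enters the pool, and $Z_n-Z_{n-1}\ge S_n-S_{n-1}$. In any state, $Z$ can decrease only by one, and only when $S$ does. It follows by induction that
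\[
(4H-Z_n)^+\le\max_{0\le k\le n}(S_k-S_n)\,.
\]
Thus $Z_n\le2H$ implies that $|S_n-S_k-(n-k)\Delta|\ge2H+(n-k)\Delta$ for some $k\le n$. Let $n_0=H/\Delta$, and distinguish the ranges $n-k\le n_0$ and $2^{i-1}n_0<n-k\le2^in_0$ for $i\ge1$. By~\eqref{eq-osc} and~\eqref{eq-HD},
\[
\P(Z_n\le2H)\le\frac{81n_0}{H^2}\Bigl(1+\sum_{i\ge1}\frac{2^i}{4^{i-1}}\Bigr)=\frac{405}{H\Delta}\le\frac14\,.
\]
Letting $n\to\infty$, the pool holds more than $2H$ tasks with $\pi$-probability at least $3/4$.

\emph{The pool started empty.} Start from $0$, and let $\tau$ be the first time at which $Z\ge2H$. Before $\tau$, some queue of the pool is shorter than $h$. The feeders then follow the same recursion as $\xi$ and stay below it, so every arrival to the pool is counted by $S$. Hence $Z_t\le\max(b,Z_{t-1}+S_t-S_{t-1})$ for $t\le\tau$. On $\{\tau\le n\}$ this gives
\[
2H\le Z_\tau\le b+\max_{0\le k\le\tau}(S_\tau-S_k)\le H+R_n+n\Delta\,.
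\]
Take $\kappa=1/(400C)$ and $n\le\kappa c^2/\eta^2$. By~\eqref{eq-HD} we have $n\Delta\le H/2$, and so
\[
\P(Z_n\ge2H)\le\P(R_n\ge H/2)\le324n/H^2\le1/4\,.
\]
Comparison with the equilibrium estimate gives $d(n)\ge1/2$.
\end{proof}

\subsection{An exponential lower bound without attractiveness}

We now consider algorithms which need not be based on CFTP. A \emph{black-box algorithm} knows $c$ and $\rho$, may use its own randomness, and learns about the policy only by reading i.i.d.\ rules of law $\mu$. It may evaluate each rule at as many states as it wishes. Algorithm~\ref{alg} is of this kind. So are the algorithms of~\cite{Graham2024} when applied to parallel server networks.

\begin{theorem}\label{thm-exp}
Fix $0<\rho<1$. There exist $\kappa_\rho>0$ and, for every $c$, two exchangeable parallel server policies $\mu_0$ and $\mu_1$ with the following property. Any black-box algorithm which outputs a perfect draw from the invariant law for both policies reads, for each of them, more than $e^{\kappa_\rho c}$ rules with probability tending to $1$ as $c\to\infty$.
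\end{theorem}

\begin{proof}
Choose an integer $h$ with $\zeta^h\ge4/\eta$, and let $B=\{x:\|x\|\le h\}$. Let $e^{-\alpha}<1$ be the probability that an $M/M/1$ queue with rates $\rho$ and $1$, started empty, holds at most $h$ tasks at time $1$. Both $h$ and $\alpha$ depend only on $\rho$. Set $\delta=e^{-\alpha c/(2h+2)}$.

The policy $\mu_0$ uses JSQ among all queues, with uniform tie-breaking, when the state is in $B$. It uses UR outside $B$. The policy $\mu_1$ draws the UR rule with probability $\delta$, and otherwise draws from $\mu_0$. Let $\pi_0$ and $\pi_1$ be their invariant laws.

\emph{The law $\pi_0$ concentrates on $B$.} Under $\mu_0$, the chain leaves $B$ only from $h\one$, to some state $x=h\one+e_i$. It then follows UR until it returns to $B$. Let $\tau$ be the hitting time of $0$ by $Y_n(x)$, whose law does not depend on $i$. Decomposing the stationary chain at its last visit to $B$ gives $\pi_0(B^{\mathsf c})\le\pi_0(h\one)\,\E\tau$. By Theorem~\ref{thm-rank} and Markov's inequality,
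\[
\pi_0(h\one)\le\gamma^{\otimes c}(|y|\ge ch)\le(2\zeta^{-h})^c\le(\eta/2)^c\,.
\]
We have $\P(Y_k(0)=0)\ge\eta^c$ for all $k$. The strong Markov property at $\tau$ and Theorem~\ref{thm-UR} therefore give
\[
\eta^c\,\E\min(\tau,n+1)\le\sum_{k=0}^n\bigl[\P(Y_k(0)=0)-\P(Y_k(x)=0)\bigr]\le\frac{V(x)}{1-q}\le\frac{12c^2\zeta^{h+1}}{\eta^2}\,.
\]
Thus $\pi_0(B^{\mathsf c})=O(c^22^{-c})$.

\emph{The law $\pi_1$ concentrates outside $B$.} By monotonicity of $\psi$, we have $\P(Y_n(y)\in B)\le\P(Y_n(0)\in B)$, and the latter is non-increasing in $n$. Its average over a Poisson number of steps of mean $3c$ is $e^{-\alpha c}$, since the UR queues are independent in continuous time. This Poisson number is at most $6c$ with probability at least $1/2$. Hence
\[
\P(Y_n(y)\in B)\le2e^{-\alpha c}\qquad\text{for all }y\text{ and all }n\ge6c\,.
\]
Queue $1$ has no potential service in the first $6c$ steps with probability $(1-\frac1{3c})^{6c}\ge\frac1{10}$. Let $n_1=\lfloor e^{\alpha c}/40\rfloor$. If $y^1>h$, a union bound shows that $Y_n(y)$ avoids $B$ for all $n\le n_1$ with probability at least $1/20$. The same holds for the chain with policy $\mu_1$, which follows UR outside $B$.

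Consider that chain in equilibrium. Let $E_t$ be the event that $X_t\in B$ and that $X_n\notin B$ for $t+h<n\le t+n_1$. With probability at least $(\delta\rho/(3c))^{h+1}$, the $h+1$ steps following $t$ are arrivals with mark $1$ under the UR rule. Therefore
\[
\P(E_t)\ge\frac{\pi_1(B)}{20}\Bigl(\frac{\delta\rho}{3c}\Bigr)^{h+1}\,.
\]
At most $h+1$ of the events $E_1,\dots,E_{n_1}$ can occur together. Summing over $t$ gives $\pi_1(B)=O(c^{h+1}e^{-\alpha c/2})$.

\emph{The two policies are hard to distinguish.} Run the algorithm on both policies with the same internal randomness. Couple the two sequences of rules so that each pair differs with probability at most $\delta$. The first $\lfloor\delta^{-1/2}\rfloor$ pairs then all agree with probability at least $1-\sqrt\delta$. Suppose that one of the runs reads at most $\delta^{-1/2}$ rules with probability $\theta$. The outputs are then equal with probability at least $\theta-\sqrt\delta$. As they have laws $\pi_0$ and $\pi_1$,
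\[
\theta\le\sqrt\delta+\pi_0(B^{\mathsf c})+\pi_1(B)\longrightarrow0\,.
\]
The theorem follows with $\kappa_\rho=\alpha/(4h+4)$.
\end{proof}

\section{Conclusion}

Attractive load balancing networks can be simulated perfectly in $O(c^2/(1-\rho)^2)$ steps on average, whatever their topology. For $\rho\ge1/2$ and large $c$, this is the exact worst-case order for CFTP methods. For the full class of~\cite{Graham2024}, no black-box algorithm has a cost polynomial in $c$, and exchangeability does not help. Several questions remain.
\begin{enumerate}
\item Find a condition weaker than attractiveness which covers work stealing with a single attempt and still gives a polynomial bound.
\item Extend the algorithm to servers of different speeds, for which the coupling by ranks is not available, and to general service laws.
\item Identify the asymmetric topologies on which a block length of order $L_0$ suffices. Theorem~\ref{thm-lower} shows that a nearly saturated pool can prevent this.
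\item Decide whether an algorithm not based on CFTP can use fewer than order $c^2$ steps for all attractive policies at a fixed load.
\end{enumerate}

\end{document}
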